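\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ls}{\lambda_{\mathrm{s}}}
\newcommand{\lb}{\lambda_{\mathrm{b}}}

\begin{document}

\title{How Many Codebooks Does It Take\\ to Make a Relay Oblivious?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In oblivious relaying, a relay observes a codeword through a discrete memoryless channel and describes its observation to a receiver over a rate-limited link, without knowing which codebook is in use.
This ignorance is usually modeled by an IID or constant composition prior, spread over doubly exponentially many codebooks.
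We ask what relay rate is needed if the codebook is one of only $K_n$ candidates.
The candidates are arbitrary, except that they have rate $R$, strictly between zero and capacity, and average error probability at most $\epsilon_n\to0$ when decoded directly from the channel output.
We consider channels without redundant symbols in which some output can be reached from every input.

We first determine the worst-case relay rate exactly, for vanishing symbol error rate and subexponential $\epsilon_n$. It takes only two values.
If $\log K_n=o(\sqrt{n\log(1/\epsilon_n)})$, it is $R$, as if the relay knew the codebook.
Otherwise it is $R+\max\{H(Y|X):I(X;Y)\ge R\}$, a rate at which the relay can convey its entire observation.
We then consider block errors, on channels with positive transition probabilities and with $\epsilon_n$ allowed to vanish arbitrarily slowly.
Here the same jump occurs at polynomial size: the rate takes the lower value if $K_n=O(\sqrt n/\log n)$ and the upper value if $K_n/n\to\infty$.
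Finally, for subexponentially many random permutations of any reliable constant composition code whose limiting composition has full support and whose rate approaches $I(X;Y)$, we show that the least error probability obeys a Gaussian law in $\log K_n$. The law is the same for all relay rates strictly between $I(X;Y)$ and $H(Y)$.
\end{abstract}

\section{Introduction}
Consider a transmitter that can reach its receiver only through a relay.
The first hop is a discrete memoryless channel (DMC) $W$, and the second is a noiseless link of rate $B$.
If the relay knows the codebook, then it can decode the message and pass it on, and a link rate equal to the message rate $R$ is enough.
A relay that does not know the codebook is called \emph{oblivious}, and the resulting model is known as the information bottleneck (IB) channel.

Sanderovich \emph{et al.} \cite{sanderovich} formalized obliviousness by drawing the codebook from a prior and revealing only the prior to the relay.
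For the IID prior, the capacity is
\begin{equation}
\max_{P_X,P_{U|Y}} I(X;U)\qquad\text{s.t.}\quad I(Y;U)\le B, \label{eq:ib}
\end{equation}
where $X\to Y\to U$ is a Markov chain.
The model has since been studied in networks \cite{simeone,aguerri}, under mismatched decoding \cite{dikshtein} and at finite blocklength \cite{liuli}.
Wu and Joudeh \cite{wujoudeh} proved that \eqref{eq:ib} remains the capacity under the constant composition prior, and bounded the error exponent.
Building on Ahlswede and Dueck \cite{ahlswededueck}, they also showed that the helper in the Wyner-Ahlswede-K\"orner problem acts as an oblivious relay that faces exponentially many permutations of one codebook.

\subsection{The Size of the Ensemble}
In these models the relay's uncertainty is very large.
A relay may well know much more, for instance that the codebook comes from a short list fixed by a standard, or that it is a public code with one of a few interleavers.
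This leads us to ask \emph{how many candidate codebooks it takes before not knowing the codebook costs the relay anything}.
We place no restriction on the candidates other than that they are good codes for $W$.

One might expect the answer to be exponential in the blocklength $n$, since a union of subexponentially many codebooks still has rate $R$.
However, a union of good codes need not be a good code.
One might also expect the answer to be two, since a relay that finds a plausible message in each of two codebooks appears to need rate $2R$.
For the channels we consider, which include the binary symmetric, erasure and Z-channels, neither is correct.
If the receiver must recover all but a vanishing fraction of the codeword symbols, and the codes have error probability $\epsilon$ that vanishes subexponentially, then the critical uncertainty is of order $\sqrt{n\log(1/\epsilon)}$ nats.
Below this order, obliviousness is free.
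From this order on, there are ensembles for which no relay improves on the rate needed to convey the whole channel output.

\subsection{Connections to Earlier Work}
Wu and Xie \cite{wuxie} showed that knowing an IID codebook of rate above $I(X;Y)$ does not help to compress the channel output losslessly.
In our converse the receiver wants only the message, and the need to convey the output is the conclusion.
A conclusion of this kind appears in Liu's solution of Cover's problem \cite{jliu}, where it is caused by a direct link to the receiver.
Here there is no direct link, and the receiver's only advantage over the relay is $o(n)$ nats of side information.

Our achievability proof turns a list decoder into an approximate decoder.
The closest result is due to Pernice, Sprumont and Wootters \cite{psw}, who extended the threshold theorem of Tillich and Z\'emor \cite{tz}.
They showed that a linear code of large distance that is list decodable against adversarial errors is reliable on the corresponding symmetric channel.
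Kougang-Yombi and H{a}z{\l}a \cite{kyh} removed the linearity assumption.
We start from a list decoder that works only on average, and assume neither symmetry nor a minimum distance.
Our problem also differs from blind code identification \cite{singh}, since our codebooks may overlap and need not be identifiable.

\subsection{Contributions and Organization}
Throughout, the channel has no redundant symbols and has an output that can be reached from every input.

First, for symbol errors, rates strictly between zero and capacity, and subexponential $\epsilon_n\to0$, we find the worst-case relay rate for every sequence of ensemble sizes (Theorem~\ref{thm:sqrt}).
In the achievability proof, the relay hides a few of its own observations, decodes under every codebook, and tests the results on the hidden observations.
In the converse, we show that an index that serves several codebooks reveals nearly all of the channel noise.

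Second, for block errors on channels with positive transition probabilities, and with no restriction on how slowly $\epsilon_n$ vanishes, we locate the transition between the orders $\sqrt n/\log n$ and $n$ (Theorem~\ref{thm:block}).
The critical uncertainty is then $\Theta(\log n)$ nats. We do not determine the constant.

Third, we obtain the exact shape of the transition for random permutations of any reliable constant composition code whose limiting composition has full support and whose rate approaches the mutual information (Theorem~\ref{thm:perm}).

Section~\ref{sec:setup} describes the model and Section~\ref{sec:main} presents the results.
Sections~\ref{sec:ach} to~\ref{sec:perm} contain the proofs, with two auxiliary arguments placed in the appendices.
Section~\ref{sec:conc} lists open questions.

\subsection{Notation}
Alphabets are finite, logarithms are natural, $[a]=\{1,\ldots,\lfloor a\rfloor\}$ and $|a|^+=\max\{0,a\}$.
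Bold letters denote sequences of length $n$, $d$ is the Hamming distance, and $\hat P_{\bm x\bm y}$ is a joint type.
For an input distribution $P$, we write $I(P,W)$ for $I(X;Y)$ and $H(W|P)$ for $H(Y|X)$.
The binary entropy function is $h$ and the standard normal distribution function is $\Phi$.
For $\delta\le1/2$, a Hamming ball of radius $\delta n$ in $\cX^n$ or $\cY^n$ has at most $e^{n\eta(\delta)}$ elements, where $\eta(\delta)=h(\delta)+\delta\log\max\{|\cX|,|\cY|\}$.

\section{Problem Setup}\label{sec:setup}
Let $W$ be a DMC from $\cX$ to $\cY$ with capacity $C>0$. We make two standing assumptions.
\begin{itemize}
\item[(A1)] The rows $W(\cdot|x)$ are distinct, and no column $W(y|\cdot)$ is zero or a multiple of another column.
\item[(A2)] The set $\cY_0=\{y:W(y|x)>0\text{ for all }x\}$ is not empty.
\end{itemize}
Assumption (A1) says that redundant symbols have been merged or removed, while (A2) is a real restriction (see Remark~\ref{rem:typewriter}).
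We call $W$ \emph{positive} if $\cY_0=\cY$.

An \emph{ensemble} consists of codebooks $\cC_k=(\bm x(k,1),\ldots,\bm x(k,N))$, $k\in[K]$, and a distribution for the index $F\in[K]$ of the codebook in use.
The message $M$ is uniform on $[N]$ and independent of $F$.
The transmitter sends $\bm X=\bm x(F,M)$ and the relay observes $\bm Y\sim W^n(\cdot|\bm X)$.
Let $\psi_k:\cY^n\to[N]$ be the maximum likelihood decoder of $\cC_k$, with ties resolved in favor of the smallest message.
We call $\P\{\psi_F(\bm Y)\ne M\}$ the \emph{direct error probability}. If it is at most $\epsilon$, we speak of an $(n,N,K,\epsilon)$-ensemble.
A sequence of ensembles, defined for all large $n$, has rate $R$ if $\frac1n\log N_n\to R$.

The relay knows the ensemble but not $F$.
A relay of rate $B$ forwards $L=\varphi_n(\bm Y)\in[e^{nB}]$, and the receiver outputs $\hat M=\phi_n(L,F)$.
The block error probability and the symbol error rate are
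\begin{equation}
\lb=\P\{\hat M\ne M\},\qquad \ls=\tfrac1n\,\E\, d\big(\bm x(F,\hat M),\bm X\big).
\end{equation}
Both are averages, so a randomized relay can always be replaced with a deterministic one.

Given sequences $K_n$ and $\epsilon_n$, let $B_{\mathrm s}(R,\{K_n\},\{\epsilon_n\})$ be the infimum of all $B$ such that $\ls\to0$ is attainable at relay rate $B$ for every rate-$R$ sequence of $(n,N_n,K_n,\epsilon_n)$-ensembles.
Let $B_{\mathrm b}(R,\{K_n\})$ be the infimum of all $B$ such that $\lb\to0$ is attainable for every rate-$R$ sequence of ensembles with $K_n$ codebooks and vanishing direct error probability.
Ensembles with fewer codebooks are included, since $F$ need not be uniform.

\begin{remark}[List decoding]\label{rem:list}
A list decoder outputs a set $\cD(L,F)\subseteq[N]$.
If $\ls\to0$ and $\epsilon_n\to0$, then there is a list decoder with list size $e^{o(n)}$ and $\P\{M\in\cD(L,F)\}\to1$.
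Indeed, list the messages in the range of $\psi_F$ whose codewords lie within distance $n\sqrt{\ls}$ of $\bm x(F,\hat M)$.
These codewords are distinct because of the tie-breaking rule, and $M$ is missed with probability at most $\epsilon_n+\sqrt{\ls}$.
\end{remark}

\section{Main Results and Discussions}\label{sec:main}
\subsection{Two Extreme Rates}
For $0<R<C$, define
\begin{equation}
\bar H(R)=\max\{H(W|P): I(P,W)\ge R\}.
\end{equation}
The following routine bounds hold for ensembles of any size.
\begin{proposition}\label{prop:extreme}
Consider a sequence of ensembles of rate $R\in(0,C)$ with vanishing direct error probability.
Then $\ls\to0$ requires $B\ge R$, and $\lb\to0$ is attainable for every $B>R+\bar H(R)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:extreme}.
\end{proof}
The upper bound comes from hash-and-forward \cite{coverkim}, in which the receiver recovers $\bm Y$ itself.

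\subsection{A Square-Root Law}
Our main result is that the worst-case rate for symbol errors always equals one of these two extremes.
\begin{theorem}\label{thm:sqrt}
Assume (A1) and (A2). Let $0<R<C$, $\epsilon_n\to0$ and $\log(1/\epsilon_n)=o(n)$. Then for every sequence $K_n$,
\begin{equation}
B_{\mathrm s}(R,\{K_n\},\{\epsilon_n\})=
\begin{cases}
R, & \text{if }\log K_n=o\big(\sqrt{n\log(1/\epsilon_n)}\big),\\
R+\bar H(R), & \text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
See Sections~\ref{sec:achsym} and~\ref{sec:convmain}.
\end{proof}

In particular, a relay of any rate above $R$ can serve \emph{any} $e^{O(\sqrt n)}$ codebooks with vanishing direct error probability, and no larger order in the exponent has this property.
If the codebooks have minimum distance at least $\delta n$, then $\lb\le\ls/\delta$, so the first case also gives vanishing block error probability.
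The first case follows from the non-asymptotic bound \eqref{eq:nonasym}. That bound also shows that ensembles with exponentially small direct error probability can be served at any rate above $R$ whenever $K_n=e^{o(n)}$.

The second case says that subexponentially many codebooks can be as hard to serve as an arbitrary number of them.
The loss can be much larger than the one in \eqref{eq:ib}.
On the binary symmetric channel with crossover probability $p$, the rate jumps from $R$ to $R+h(p)$.
This stays above $h(p)$ as $R\to0$, whereas the relay rate required by \eqref{eq:ib} tends to zero.

\begin{remark}\label{rem:typewriter}
Assumption (A2) cannot be dropped.
Let $Y=X+Z$ modulo $4$, with $Z$ uniform on $\{0,1\}$, and let $n$ be even.
Take the two equally likely codebooks $\{0,2\}^{n/2}$ and $\{1,3\}^{n/2}$, both padded with zeros.
Each has rate $R=C/2$ and no errors.
Under either one, $\bm Y$ has the same law and its first half is uniform.
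The two decoded codewords together determine this half symbol by symbol.
Hence $\ls\to0$ requires $B\ge2R$ although $K_n=2$.
\end{remark}

\subsection{Block Errors}
Without a distance condition, far fewer codebooks suffice to prevent exact recovery of the message.
\begin{theorem}\label{thm:block}
Let $W$ be positive and satisfy (A1), and let $0<R<C$. Then
\begin{equation}
B_{\mathrm b}(R,\{K_n\})=
\begin{cases}
R, & \text{if }K_n=O(\sqrt n/\log n),\\
R+\bar H(R), & \text{if }K_n/n\to\infty.
\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
See Sections~\ref{sec:achblock} and~\ref{sec:convmain}.
\end{proof}
In the ensembles used for the second case, the relay can find the codeword up to a slowly growing number of symbols.
Each codebook needs only a few channel outputs to settle the rest of the message.
Different codebooks need different outputs, however, and together they need almost all of them.

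\subsection{Permutations of a Single Code}
We next consider permuted codebooks, as in \cite{ahlswededueck,wujoudeh}.
Write $\pi[\cC]$ for the codebook obtained by applying a coordinate permutation $\pi$ to each codeword of $\cC$.
Fix $P_X$ with full support, let $(X,Y)\sim P_X\times W$, and let
\begin{equation}
V=\sum_x P_X(x)\,\mathrm{Var}\Big[\log\frac{W(Y|x)}{P_Y(Y)}\,\Big|\,X=x\Big]
\end{equation}
be the conditional information variance \cite{ppv}. We check in Section~\ref{sec:perm} that $V>0$.
\begin{theorem}\label{thm:perm}
Assume (A1) and (A2).
Let $\cC^{(n)}$ be any codebooks with $N_n$ codewords of constant composition $P_n\to P_X$, vanishing error probability on $W$, and $\frac1n\log N_n\to I(X;Y)$.
Suppose that $\log K_n=o(n)$ and
\begin{equation}
\frac{\log(K_nN_n)-nI(P_n,W)}{\sqrt{nV}}\to t\in[-\infty,\infty].
\end{equation}
Draw permutations $\pi_1,\ldots,\pi_{K_n}$ independently and uniformly, let $\cC_k=\pi_k[\cC^{(n)}]$, and let $F$ be uniform.
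If $I(X;Y)<B<H(Y)$, then the least block error probability attainable for this ensemble at relay rate $B$ converges in probability to $\Phi(t)$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:perm}.
\end{proof}
Covering the type class with permuted copies of such a code takes exponentially many permutations.
Theorem~\ref{thm:perm} shows that the relay is defeated much earlier, once $\log K_n$ exceeds the code's gap $nI(P_n,W)-\log N_n$ by a large multiple of $\sqrt n$.
Inside the transition, raising the link rate from just above $I(X;Y)$ to just below $H(Y)$ has no effect on the limiting error probability.

\section{Achievable Rates}\label{sec:ach}
\subsection{Estimating the Codeword}
The relay's estimator combines two classical ideas.
One is the change of channel used in sphere packing arguments \cite{ck}, which shows that a reliable code tolerates a little extra noise.
The other is selection among candidates by means of held-out data \cite{dl}.
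Let $\alpha=\min_{x\in\cX,\,y\in\cY_0}W(y|x)$.

\begin{lemma}\label{lem:holdout}
There is a constant $c>0$, depending only on $W$, with the following property.
For every $(n,N,K,\epsilon)$-ensemble with $e^{-n}\le\epsilon<1$, there is a randomized map from $\bm Y$ to a codeword $\bm Z$ of one of the $K$ codebooks such that $D=|\{i:Z_i\ne X_i,\ Y_i\in\cY_0\}|$ satisfies
\begin{equation}
\P\{D\ge r\}\le\epsilon^{1/4}+K\exp\Big\{-cr\sqrt{\log(1/\epsilon)/n}\Big\}\qquad\forall r>0. \label{eq:holdout}
\end{equation}
\end{lemma}
\begin{proof}
Let $\nu$ be uniform on $\cY_0$ and let $\tau=\sqrt{\alpha\log(1/\epsilon)/(2n)}<1$.
Place each position in a set $\mathcal I$ independently with probability $\tau$.
Form $\bm Y'$ from $\bm Y$ by replacing the symbols in $\mathcal I$ with independent samples from $\nu$.
The \emph{candidates} are the $K$ codewords $\bm x(k,\psi_k(\bm Y'))$.
Let $\bm Z$ be a candidate $\bm z$ that maximizes the score $\prod_{i\in\mathcal I}W(Y_i|z_i)$.

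We first show that $\bm X$ is usually a candidate.
The channel from $\bm X$ to $\bm Y'$ is the DMC $W'=(1-\tau)W+\tau\nu$, which has the same zeros as $W$. For every $x$,
\begin{equation}
\sum_{y:W(y|x)>0}\frac{W'(y|x)^2}{W(y|x)}=1+\tau^2\Big(\sum_{y\in\cY_0}\frac{\nu(y)^2}{W(y|x)}-1\Big)\le e^{\tau^2/\alpha}.
\end{equation}
By the Cauchy-Schwarz inequality,
\begin{equation}
\P\{\psi_F(\bm Y')\ne M\}=\E\Big[\mathbf 1\{\psi_F(\bm Y)\ne M\}\frac{W'^n(\bm Y|\bm X)}{W^n(\bm Y|\bm X)}\Big]\le\sqrt\epsilon\,e^{n\tau^2/(2\alpha)}=\epsilon^{1/4}. \label{eq:robust}
\end{equation}

Now condition on $(F,M,\bm Y')$, which fixes $\bm X$ and the candidates.
The pairs $(\mathbf 1\{i\in\mathcal I\},Y_i)$ are still independent across $i$.
Position $i$ belongs to $\mathcal I$ with probability $q_i=\tau\nu(Y_i')/W'(Y_i'|X_i)$, which is at least $\tau/|\cY|$ if $Y_i'\in\cY_0$.
Given $i\in\mathcal I$, the symbol $Y_i$ has law $W(\cdot|X_i)$.
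Let
\begin{equation}
\beta=1-\max_{x\ne x'}\sum_y\sqrt{W(y|x)W(y|x')},
\end{equation}
which is positive by (A1).
Call a candidate $\bm z$ \emph{far} if it differs from $\bm X$ in at least $r$ positions with $Y_i'\in\cY_0$.
The conditional probability that a given far candidate scores at least as high as $\bm X$ is at most
\begin{equation}
\E\bigg[\prod_{i\in\mathcal I}\sqrt{\frac{W(Y_i|z_i)}{W(Y_i|X_i)}}\ \bigg|\ F,M,\bm Y'\bigg]\le\prod_{i:z_i\ne X_i}(1-\beta q_i)\le e^{-\beta\tau r/|\cY|}.
\end{equation}
Since $Y_i\in\cY_0$ implies $Y_i'\in\cY_0$, the event $D\ge r$ implies that $\bm Z$ is far.
A union bound over the candidates, together with \eqref{eq:robust}, gives \eqref{eq:holdout} with $c=\beta\sqrt{\alpha/2}/|\cY|$.
\end{proof}

\subsection{Symbol Errors}\label{sec:achsym}
Lemma~\ref{lem:holdout} controls only the positions with $Y_i\in\cY_0$.
To reach the others, fix $y_0\in\cY_0$.
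For each $i$, the relay overwrites $Y_i$ with $y_0$, applies the map of Lemma~\ref{lem:holdout} to the modified sequence, and lets $\tilde Z_i$ be the $i$th symbol of the result.
Given $\bm X$, the modified sequence has the law of $\bm Y$ conditioned on $Y_i=y_0$. Therefore
\begin{equation}
\P\{\tilde Z_i\ne X_i|\bm X\}=\frac{\P\{Z_i\ne X_i,\ Y_i=y_0|\bm X\}}{W(y_0|X_i)},
\end{equation}
and summing over $i$ gives $\E\,d(\tilde{\bm Z},\bm X)\le\E D/\alpha$.

The relay finds the codeword nearest to $\tilde{\bm Z}$ in the union of the codebooks and forwards its index, which takes at most $KN$ values.
The receiver chooses the codeword of $\cC_F$ nearest to the forwarded one.
Since $\bm X$ is eligible in both searches, each search at most doubles the distance to $\bm X$.
Integrating \eqref{eq:holdout} over $r\in(0,n]$, with its second term truncated at one, yields
\begin{equation}
\ls\le\frac{4\,\E D}{\alpha n}\le\frac4\alpha\bigg(\epsilon^{1/4}+\frac{1+\log K}{c\sqrt{n\log(1/\epsilon)}}\bigg). \label{eq:nonasym}
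\end{equation}
In the first case of Theorem~\ref{thm:sqrt}, the right side vanishes and $K_nN_n=e^{nR+o(n)}$, so $B_{\mathrm s}\le R$.
Admissible ensembles exist, since single codebooks of rate $R<C$ attain exponentially small error probability.
Proposition~\ref{prop:extreme} then gives $B_{\mathrm s}=R$.

\subsection{Block Errors}\label{sec:achblock}
Let $W$ be positive, so that $D=d(\bm Z,\bm X)$, and let $K_n=O(\sqrt n/\log n)$.
Let $\epsilon_n\to0$ be an upper bound on the direct error probability with $\epsilon_n\ge1/n$, and put
\begin{equation}
r_n=c^{-1}\sqrt{n/\log(1/\epsilon_n)}\,\log n .
\end{equation}
By Lemma~\ref{lem:holdout}, $\P\{d(\bm Z,\bm X)\ge r_n\}\le\epsilon_n^{1/4}+K_n/n\to0$.

The relay computes $\bm x(k,\psi_k(\bm Y))$ for every $k$ and keeps those codewords that are at distance less than $r_n$ from $\bm Z$.
Let $\mathcal H$ be the set of positions where some kept codeword differs from $\bm Z$. Then $|\mathcal H|\le K_nr_n=o(n)$.
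The relay forwards the index of $\bm Z$, the set $\mathcal H$ and the symbols $(Y_i)_{i\in\mathcal H}$, which takes $nR+o(n)$ nats.
Among the codewords of $\cC_F$ that agree with $\bm Z$ outside $\mathcal H$, the receiver maximizes $\prod_{i\in\mathcal H}W(Y_i|x_i)$, resolving ties in favor of the smallest message.

Suppose that $\psi_F(\bm Y)=M$ and $d(\bm Z,\bm X)<r_n$.
Then $\bm X$ is kept, so it is among the codewords compared by the receiver.
All of these have the same positive likelihood outside $\mathcal H$, so the receiver outputs $\psi_F(\bm Y)=M$.
Thus $\lb\to0$. With Proposition~\ref{prop:extreme}, this proves the first case of Theorem~\ref{thm:block}.

\section{Converse}\label{sec:conv}
The idea of the converse is to run the receiver several times on the same index $L$, with a different codebook each time.
If many codebooks explain $\bm Y$ about equally well, then a successful relay must serve many of them at once.
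The resulting codewords behave like independent samples from the backward channel, and a few such samples determine most of $\bm Y$.

\subsection{Definitions and Notation}
Fix an auxiliary alphabet $\mathcal S$, a pmf $P_S$ and a strictly positive $P_{X|S}$, and let $P_{SXY}=P_S\times P_{X|S}\times W$. Define
\begin{equation}
\imath(\bm s,\bm x,\bm y)=\log\frac{W^n(\bm y|\bm x)}{P^n_{Y|S}(\bm y|\bm s)},\qquad
\rho=\max_{s,\ y\ne y'}\sum_x\sqrt{P_{X|SY}(x|s,y)P_{X|SY}(x|s,y')}.
\end{equation}
For an integer $J\ge1$, let $\hat{\bm y}(\bm s,\bm x_1,\ldots,\bm x_J)$ be the sequence whose $i$th symbol maximizes $\prod_{j}P_{X|SY}(x_{j,i}|s_i,y)$ over $y$.
Ties are resolved by a fixed order on $\cY$, so $\hat{\bm y}$ is symmetric in $\bm x_1,\ldots,\bm x_J$.

We consider ensembles in which $F$ is uniform, messages are pairs $(u,v)\in[N_0]\times[N_1]$, and a sequence $\bm s(u)\in\mathcal S^n$ is attached to each $u$.
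Thus $N=N_0N_1$. We write $\bm S$ for the sequence attached to the transmitted message.
For $\delta\in(0,1/2]$, define
\begin{equation}
G=\frac1{N_0}\sum_{u,\bm y}P^n_{Y|S}(\bm y|\bm s(u))\sum_{\substack{k_1,\ldots,k_J\text{ distinct}\\ v_1,\ldots,v_J}}
\mathbf 1\big\{d(\bm y,\hat{\bm y}(\bm s(u),\bm x_1,\ldots,\bm x_J))>\delta n\big\}\prod_{j=1}^J\frac{e^{\imath(\bm s(u),\bm x_j,\bm y)}}{KN_1}, \label{eq:G}
\end{equation}
where $\bm x_j=\bm x(k_j,(u,v_j))$. This quantity depends on the ensemble but not on the relay.

\subsection{A One-Shot Bound}
The next lemma truncates the information density, as is common in channel resolvability \cite{hanverdu}.
\begin{lemma}\label{lem:oneshot}
Suppose that such an ensemble has direct error probability $\epsilon$.
For every relay of rate $B$, every list decoder with list size at most $\Lambda$, and all real $a$ and $H_0$,
\begin{align}
\P\{M\in\cD(L,F)\}\le{}&\P\{\imath(\bm S,\bm X,\bm Y)>\log(KN_1)-a\}+\P\{W^n(\bm Y|\bm X)>e^{-nH_0}\}+\epsilon\nonumber\\
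&+\frac1N\binom KJ\Lambda^Je^{n(B+\eta(\delta)-H_0)}+Je^{-a}+G^{1/J}. \label{eq:oneshot}
\end{align}
\end{lemma}
\begin{proof}
Consider all ways of choosing an index $l$, distinct $k_1,\ldots,k_J$, and messages $(u,v_j)\in\cD(l,k_j)$ with a common first component $u$.
Each choice gives a sequence $\hat{\bm y}(\bm s(u),\bm x_1,\ldots,\bm x_J)$.
Let $\mathcal A\subseteq\cY^n$ be the union of the balls of radius $\delta n$ around these sequences.
By the symmetry of $\hat{\bm y}$,
\begin{equation}
|\mathcal A|\le\binom KJ\Lambda^Je^{n(B+\eta(\delta))}.
\end{equation}
For each $k$ and $\bm y$, only one message equals $\psi_k(\bm y)$. Hence
\begin{equation}
\P\{\bm Y\in\mathcal A,\ \psi_F(\bm Y)=M,\ W^n(\bm Y|\bm X)\le e^{-nH_0}\}\le|\mathcal A|e^{-nH_0}/N.
\end{equation}
It therefore suffices to show that the event
\begin{equation}
\mathcal E=\{M\in\cD(L,F),\ \psi_F(\bm Y)=M,\ \imath(\bm S,\bm X,\bm Y)\le\log(KN_1)-a,\ \bm Y\notin\mathcal A\}
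\end{equation}
has probability at most $Je^{-a}+G^{1/J}$.

View $\mathcal E$ as a set of quadruples $(k,u,v,\bm y)$, and put
\begin{equation}
w_k(u,\bm y)=\sum_v\mathbf 1\{(k,u,v,\bm y)\in\mathcal E\}\frac{e^{\imath(\bm s(u),\bm x(k,(u,v)),\bm y)}}{KN_1},\qquad g=\sum_kw_k .
\end{equation}
Then $\P[\mathcal E]=\E_Q\,g$, where $Q(u,\bm y)=P^n_{Y|S}(\bm y|\bm s(u))/N_0$.
The requirement $\psi_k(\bm y)=(u,v)$ leaves at most one nonzero term in $w_k$, so $w_k\le e^{-a}$.
Removing fewer than $J$ of the $w_k$ thus reduces their sum by less than $Je^{-a}$. Summing over $k_J,k_{J-1},\ldots,k_1$ in turn, we obtain
\begin{equation}
\sum_{k_1,\ldots,k_J\text{ distinct}}\ \prod_{j=1}^Jw_{k_j}\ \ge\ \big(|g-Je^{-a}|^+\big)^J. \label{eq:distinct}
\end{equation}
Expand the left side as a sum over $v_1,\ldots,v_J$.
In every nonzero term we have $(u,v_j)\in\cD(\varphi_n(\bm y),k_j)$ for all $j$, and also $\bm y\notin\mathcal A$.
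By the definition of $\mathcal A$, the indicator in \eqref{eq:G} equals one for such a term.
So the $Q$-mean of the left side of \eqref{eq:distinct} is at most $G$, and Jensen's inequality gives $\E_Q\,g\le Je^{-a}+G^{1/J}$.
\end{proof}

\begin{lemma}\label{lem:G}
Suppose that the ensemble is drawn at random and that, for all $u$, distinct $k_1,\ldots,k_J$ and arbitrary $v_1,\ldots,v_J$, the pmf of $(\bm s(u),\bm x_1,\ldots,\bm x_J)$ is at most $A^JP_S^n(\bm s)\prod_jP^n_{X|S}(\bm x_j|\bm s)$.
If $|\cY|\rho^J\le\delta/2$, then
\begin{equation}
\E\big[G^{1/J}\big]\le Ae^{-n\delta^2/(2J)}.
\end{equation}
\end{lemma}
\begin{proof}
The inner sum in \eqref{eq:G} has at most $(KN_1)^J$ terms, and $P^n_{X|S}(\bm x|\bm s)e^{\imath(\bm s,\bm x,\bm y)}=P^n_{X|SY}(\bm x|\bm s,\bm y)$. Hence
\begin{equation}
\E G\le A^J\,\P\{d(\bm Y,\hat{\bm y}(\bm S,\bm X_1,\ldots,\bm X_J))>\delta n\},
\end{equation}
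where now $(\bm S,\bm Y)\sim P^n_{SY}$ and the $\bm X_j$ are conditionally independent with law $P^n_{X|SY}$.
Estimation errors at different positions are independent.
By the Bhattacharyya and union bounds, each has probability at most $|\cY|\rho^J\le\delta/2$.
Hoeffding's inequality gives $\E G\le A^Je^{-n\delta^2/2}$, and Jensen's inequality completes the proof.
\end{proof}

\subsection{Construction of the Ensemble}
We use superposition codes that share their cloud centers and have satellites close to those centers.
Let $\mathcal S=\cX$ and, for $\theta\in(0,1/2]$,
\begin{equation}
P_{X|S}(x|s)=(1-\theta)\mathbf 1\{x=s\}+\theta/|\cX| . \label{eq:kernel}
\end{equation}
Let $I_\theta=I(X;Y|S)$ and $\sigma_\theta^2$ be the mean and the second moment of $\log\big(W(Y|X)/P_{Y|S}(Y|S)\big)$.
\begin{lemma}\label{lem:single}
There are constants $c_1,c_2>0$, depending only on $W$, such that $\rho\le1-c_1\theta$ and $\sigma_\theta^2\le c_2\theta\log^2(1/\theta)$.
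If $W$ is positive, then also $\sigma_\theta^2\le c_2\theta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:single}.
\end{proof}

\begin{proposition}\label{prop:hard}
Let $0<R<C$ and $B<R+\bar H(R)$.
There are a pmf $P_S$ and constants $\theta_0\in(0,1/2]$, $E>0$ and $\zeta>0$ with the following property.
Suppose that $\theta=\theta_n\in(0,\theta_0]$ and $\Delta=\Delta_n$ satisfy
\begin{equation}
\Delta\to\infty,\qquad\Delta=o(n\theta),\qquad p_n:=P^n_{SXY}\big[\,|\imath-nI_\theta|>\Delta\,\big]\to0. \label{eq:cond}
\end{equation}
Then there is a rate-$R$ sequence of ensembles with $K=\lceil e^{4\Delta}/\theta\rceil$ codebooks and direct error probability at most $3(p_n+e^{-\Delta}+e^{-nE})$, such that $\P\{M\in\cD(L,F)\}\to0$ for all relays of rate $B$ and all list decoders with list size at most $e^{\zeta\theta n}$.
\end{proposition}
\begin{proof}
\emph{Constants.}
Mix a maximizer in $\bar H(R)$ with a small amount of a capacity-achieving input.
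By concavity of mutual information, this gives $P_S$ with $I(P_S,W)>R$ and $H(W|P_S)>B-R$.
Choose $H_0<H(W|P_S)$, $\delta\in(0,1/2]$ and $\gamma>0$ with
\begin{equation}
B+\eta(\delta)+2\gamma\le R+H_0. \label{eq:slack}
\end{equation}
Recall Gallager's bound \cite{gallager}: a code with at most $e^{nR}+1$ codewords drawn independently from $P_S^n$ has mean error probability at most $e^{-nE_{\mathrm r}}$, where $E_{\mathrm r}$ is continuous in the channel and is positive if $R$ is below the mutual information.
As $\theta\to0$, we have $P_{Y|S}\to W$ and $I_\theta\le\sigma_\theta\to0$.
We can thus choose $\theta_0$ and $E>0$ so that, for all $\theta\le\theta_0$, the channel $P_{Y|S}$ has $E_{\mathrm r}\ge E$, and
\begin{equation}
I_\theta<R,\qquad H(Y|X)\ge(1-\theta_0)H(W|P_S)>H_0. \label{eq:theta0}
\end{equation}
Finally, choose $J_0\ge1$ with $|\cY|e^{-c_1J_0}\le\delta/2$, and let $\zeta=\gamma/(J_0+1)$.

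\emph{Codebooks.}
Let $N_1=\lceil e^{nI_\theta-2\Delta}\rceil$ and $N_0=\lceil e^{nR}/N_1\rceil$. Then $e^{nR}\le N\le e^{nR}+N_1$, so the rate is $R$.
Draw $\bm s(u)$, $u\in[N_0]$, independently from $P_S^n$.
Given these, draw all codewords $\bm x(k,(u,v))$ independently from $P^n_{X|S}(\cdot|\bm s(u))$.
Averaged over this drawing, $(\bm S,\bm X,\bm Y)$ has law $P^n_{SXY}$.

\emph{Direct error probability.}
Consider a decoder that knows $k$.
It first decodes $u$ over the channel $P_{Y|S}$, and then looks for a unique $v$ with $\imath(\bm s(u),\bm x(k,(u,v)),\bm Y)\ge nI_\theta-\Delta$.
For the correct $u$, the correct $v$ fails this test with probability at most $p_n$.
Each other $v$ passes it with probability at most $e^{-nI_\theta+\Delta}$, by Markov's inequality.
Maximum likelihood decoding is no worse, so the mean direct error probability is at most $e^{-nE}+p_n+e^{-\Delta}$.

\emph{Relaying.}
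Apply Lemma~\ref{lem:oneshot} with
\begin{equation}
J=\lceil J_0/\theta\rceil,\qquad a=\Delta+\log(1/\theta),\qquad\Lambda=e^{\zeta\theta n},
\end{equation}
and note that $J\theta\le J_0+1$.
We claim that every term on the right of \eqref{eq:oneshot} has vanishing mean.
\begin{enumerate}
\item Since $\log(KN_1)-a\ge nI_\theta+\Delta$, the first term has mean at most $p_n$.
\item The second term has vanishing mean by \eqref{eq:theta0} and Chebyshev's inequality.
\item The third term is the direct error probability, bounded above.
\item We have $\Lambda^J\le e^{\gamma n}$ and $\binom KJ\le(eK/J)^J\le e^{J(4\Delta+2)}=e^{o(n)}$, because $\Delta=o(n\theta)$. By \eqref{eq:slack}, the fourth term is at most $e^{-\gamma n+o(n)}$.
\item The fifth term is at most $(J_0+1)e^{-\Delta}$.
\item By Lemma~\ref{lem:single}, $|\cY|\rho^J\le\delta/2$. Lemma~\ref{lem:G} with $A=1$ bounds the mean of the last term by $\exp\{-n\theta\delta^2/(2J_0+2)\}$, and $n\theta\to\infty$ by \eqref{eq:cond}.
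\end{enumerate}
By Markov's inequality, there is a realization for which neither the direct error probability nor the right side of \eqref{eq:oneshot} exceeds three times its mean.
That right side does not depend on the relay or the list decoder, so this realization has the stated properties.
\end{proof}

\subsection{Main Proofs}\label{sec:convmain}
We now prove the second cases of Theorems~\ref{thm:sqrt} and~\ref{thm:block}.
By Proposition~\ref{prop:extreme}, it suffices to rule out every $B<R+\bar H(R)$.
Fix such a $B$ and the corresponding constants from Proposition~\ref{prop:hard}.

For Theorem~\ref{thm:sqrt}, write $\ell_n=\log(1/\epsilon_n)$, so that $\ell_n\to\infty$ and $\ell_n=o(n)$.
There is a $\kappa>0$ such that $\log K_n\ge5\kappa\sqrt{n\ell_n}$ for infinitely many $n$.
Let $\Delta=\kappa\sqrt{n\ell_n}=o(n)$, and use Lemma~\ref{lem:single} to fix $\theta\le\theta_0$, independent of $n$, with $\sigma_\theta^2\le\kappa^2/8$.
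The summands of $\imath$ are almost surely bounded, so Bernstein's inequality gives, for large $n$,
\begin{equation}
p_n\le2\exp\Big\{-\frac{\Delta^2}{2n\sigma_\theta^2+O(\Delta)}\Big\}\le2e^{-2\ell_n}=2\epsilon_n^2 .
\end{equation}
Thus \eqref{eq:cond} holds.
Since $\ell_n=o(\Delta)$, both $e^{-\Delta}$ and $e^{-nE}$ are eventually at most $\epsilon_n^2$.
The ensembles of Proposition~\ref{prop:hard} therefore eventually have direct error probability at most $12\epsilon_n^2\le\epsilon_n$, and at most $e^{5\Delta}$ codebooks.
They are admissible for infinitely many $n$. For the remaining $n$, take a single codebook with exponentially small error probability.
Along the former $n$, every list decoder with list size $e^{o(n)}$ fails with probability tending to one.
By Remark~\ref{rem:list}, $\ls\to0$ is impossible, which completes the proof of Theorem~\ref{thm:sqrt}.

For Theorem~\ref{thm:block}, let $K_n/n\to\infty$.
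Choose $b_n\to\infty$ so slowly that $b_n\le\log n$ and $\exp\{4b_n^{2/3}\}\le K_n/n$.
Let $\theta=b_n/n$ and $\Delta=b_n^{2/3}$.
As $W$ is positive, Lemma~\ref{lem:single} and Chebyshev's inequality give $p_n\le c_2b_n^{-1/3}$, so \eqref{eq:cond} holds.
The ensembles of Proposition~\ref{prop:hard} have vanishing direct error probability and at most $\lceil K_n/b_n\rceil\le K_n$ codebooks.
Taking lists of size one shows that $\lb\to1$ at relay rate $B$, which completes the proof of Theorem~\ref{thm:block}.

\section{Permuted Codebooks}\label{sec:perm}
In this section we prove Theorem~\ref{thm:perm}, writing $K=K_n$ and $N=N_n$.

\subsection{Preliminaries}
Suppose that $V=0$. Then there are constants $r_x>0$ with $W(y|x)=r_xP_Y(y)$ whenever $W(y|x)>0$.
Averaging over $x$ gives $\sum_{x:W(y|x)>0}P_X(x)r_x=1$ for every $y$.
For $y\in\cY_0$ this sum includes all inputs, so it must include all inputs for every $y$.
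Then every row of $W$ equals $P_Y$, contrary to (A1). Hence $V>0$.

We use the notation of Section~\ref{sec:conv} with $|\mathcal S|=1$, $N_0=1$ and input distribution $P_n$, which is strictly positive for large $n$.
Given any codeword of composition $P_n$, the variable $\imath(\bm X,\bm Y)$ is a sum of independent, uniformly bounded terms, with mean $nI(P_n,W)$ and variance $n(V+o(1))$.
Its law is the same for all such codewords, and hence for all choices of the permutations.
By the central limit theorem,
\begin{equation}
\P\{\imath(\bm X,\bm Y)\le\log(KN)\pm n^{1/4}\}\to\Phi(t). \label{eq:clt}
\end{equation}
The direct error probability of the ensemble equals that of $\cC^{(n)}$, and so it vanishes.
Under the random permutations, codewords taken from distinct codebooks are independent and uniform on the type class of $P_n$.
The pmf of each is at most $AP_n^n$ with $A=(n+1)^{|\cX|}$, by \cite[Lemma 2.3]{ck}.

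\subsection{Achievability}
The relay finds the smallest $k$ for which $\cC_k$ contains a codeword $\bm x$ with $\imath(\bm x,\bm Y)>\log(KN)+n^{1/4}$, and forwards $\psi_k(\bm Y)$.
If there is no such $k$, it forwards a fixed message.
This is possible because $B>I(X;Y)$.
An error requires that direct decoding fails, that $\bm X$ fails the test, or that a codeword of some $\cC_k$ with $k\ne F$ passes it.
Averaged over the permutations, the last event has probability at most $Ae^{-n^{1/4}}$, by the union bound and Markov's inequality.
By \eqref{eq:clt}, $\lb$ is at most $\Phi(t)$ plus a term that vanishes in probability.

\subsection{Converse}
Since $B<H(Y)$, we can choose $H_0<H(Y|X)$ and $\delta\in(0,1/2]$ with $B+\eta(\delta)<I(X;Y)+H_0$.
By (A1), the posteriors $P_{X|Y}(\cdot|y)$ are distinct, so $\rho$ stays bounded away from one as $P_n\to P_X$.
Fix a constant $J$ with $|\cY|\rho^J\le\delta/2$ for all large $n$, and apply Lemma~\ref{lem:oneshot} with $\Lambda=1$ and $a=n^{1/4}$.

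The first term in \eqref{eq:oneshot} tends to $1-\Phi(t)$ by \eqref{eq:clt}.
The second vanishes by Chebyshev's inequality, and the third and fifth vanish as well.
So does the fourth, since $K^J=e^{o(n)}$.
None of these terms depends on the permutations.
The last term vanishes in probability by Lemma~\ref{lem:G}.
Hence, uniformly over all relays of rate $B$ and all receivers, $\lb$ is at least $\Phi(t)$ minus a term that vanishes in probability.
This proves Theorem~\ref{thm:perm}.

\section{Concluding Remarks}\label{sec:conc}
We measured the obliviousness of a relay by the number of codebooks it has to serve.
Under (A1) and (A2), for symbol errors and subexponential reliability, the worst-case relay rate is either the message rate or the hash-and-forward rate, and a square-root law decides between them.
Three questions remain open.

\emph{1)} Theorem~\ref{thm:block} does not cover ensemble sizes between the orders $\sqrt n/\log n$ and $n$.
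We do not know whether $o(n)$ codebooks can always be served at the message rate with vanishing block error probability.

\emph{2)} Remark~\ref{rem:typewriter} shows that two codebooks can be costly when (A2) fails.
It would be interesting to identify all channels that obey the square-root law.

\emph{3)} We have not determined the worst-case rate when the codebooks are exponentially many and their error probability is exponentially small.
The constant composition ensemble of \cite{wujoudeh} has exponentially small direct error probability at rates below $I(X;Y)$, so an answer for ensembles of unrestricted size would give a worst-case counterpart of \eqref{eq:ib}.

\appendices
\section{Proof of Proposition~\ref{prop:extreme}}\label{app:extreme}
Given $F$, the lists $\cD(l,F)$ of a list decoder with list size $\Lambda$ contain at most $e^{nB}\Lambda$ messages in total.
So $\P\{M\in\cD(L,F)\}\le e^{nB}\Lambda/N$, and Remark~\ref{rem:list} shows that $\ls\to0$ requires $B\ge R$.

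Now let $B>R+\bar H(R)+\gamma$ with $\gamma>0$.
For a joint type $Q$, there are at most $e^{nH_Q(Y)}$ sequences $\bm y$ of type $Q_Y$, and a pair of type $Q$ satisfies $W^n(\bm y|\bm x)\le e^{-nH_Q(Y|X)}$. Hence
\begin{equation}
\P\{\psi_F(\bm Y)=M,\ \hat P_{\bm X\bm Y}=Q\}\le e^{nI_Q(X;Y)}/N. \label{eq:type}
\end{equation}
Define the continuous function $f(Q)=\max\{R-I_Q(X;Y),\ \|Q-Q_X\times W\|_1\}$.
By \eqref{eq:type}, the polynomial bound on the number of types, and Chebyshev's inequality, $f(\hat P_{\bm X\bm Y})\to0$ in probability.
Consider the compact set of pmfs $Q$ that are supported where $W>0$ and satisfy $\E_Q[-\log W(Y|X)]\ge\bar H(R)+\gamma$.
On this set $f$ is positive, by the definition of $\bar H(R)$, and hence bounded away from zero.
It follows that, with probability tending to one, $\bm Y$ belongs to
\begin{equation}
\mathcal G_F=\big\{\bm y:W^n(\bm y|\bm x(F,m))\ge e^{-n(\bar H(R)+\gamma)}\text{ for some }m\big\}.
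\end{equation}
This set has at most $Ne^{n(\bar H(R)+\gamma)}$ elements.
Assign to each $\bm y$ an independent uniform index in $[e^{nB}]$.
The probability that another element of $\mathcal G_F$ has the same index as $\bm Y$ vanishes.
For a suitable assignment, the receiver therefore recovers $\bm Y$ with probability tending to one, and it then applies $\psi_F$.

\section{Proof of Lemma~\ref{lem:single}}\label{app:single}
Fix $s$ and $y\ne y'$, and let $\rho'$ be the corresponding sum in the definition of $\rho$.
Write $t_x=P_{X|S}(x|s)$, $a_x=\sqrt{W(y|x)}$ and $b_x=\sqrt{W(y'|x)}$.
By Lagrange's identity,
\begin{equation}
1-\rho'^2=\frac{\sum_{x<x'}t_xt_{x'}(a_xb_{x'}-a_{x'}b_x)^2}{P_{Y|S}(y|s)P_{Y|S}(y'|s)}.
\end{equation}
By (A1), the vectors $(a_x,b_x)$ span $\mathbb R^2$.
If $(a_s,b_s)\ne0$, then $a_sb_{x'}-a_{x'}b_s\ne0$ for some $x'$.
Since $t_st_{x'}\ge\theta/(2|\cX|)$ and the denominator is at most one, $1-\rho'^2$ is at least a constant times $\theta$.
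If $(a_s,b_s)=0$, then the two posteriors are the normalized columns $W(y|\cdot)$ and $W(y'|\cdot)$, which are distinct and do not depend on $\theta$.
There are finitely many triples $(s,y,y')$, so $\rho\le1-c_1\theta$ for some $c_1>0$.

Next, let $w$ be the smallest positive entry of $W$, and let $T=W(Y|X)/P_{Y|S}(Y|S)$.
By \eqref{eq:kernel}, $w\le T\le|\cX|/\theta$ almost surely, and $T\le1/w$ if $W$ is positive.
On the event $X=S$ we have $1-\theta\le1/T\le1+\theta/w$, so that $|\log T|\le2\theta/w$.
Since $\P\{X\ne S\}\le\theta$, both bounds on $\sigma_\theta^2=\E[\log^2T]$ follow.

\end{document}
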